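# THE NUMBER OF TURNING BANDS NEEDED TO SIMULATE AN ANISOTROPIC FRACTIONAL BROWNIAN FIELD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we determine how many bands the turning-band method of Biermé, Moisan and Richard (2015) needs to reproduce the law of a whole image of an anisotropic fractional Brownian field. Their error bound concerns the Kolmogorov distance at a single point. We study the total variation distance between joint laws. On the regular $r\times r$ grid, for piecewise Lipschitz topothesy and Hurst functions with lowest Hurst index $H$, the critical number of bands is $r^{(2+2H)/(1+2H)+o(1)}$. Above it, the distance can be made to tend to $0$. Below it, the distance tends to $1$ for every choice of orientations and weights. For self-similar fields, we also show that the best error of $n$ bands over all $1/r$-separated sets is of exact order $\min(1,r^{2+2H}n^{-1-2H})$. The lower bound on the regular grid rests on a rigidity property of homogeneous functions on the integer lattice.

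2020 *Mathematics Subject Classification.* 60G60; 60G22; 65D32.

Key words and phrases. Turning bands; fractional Brownian field; anisotropy; total variation; lower bounds.

## 1. Introduction

Anisotropic fractional Brownian fields (AFBF) were defined by Bonami and Estrade (2003) as spatial versions of the fractional Brownian motion (FBM) whose amplitude and regularity depend on the direction. They serve as models of oriented textures. Biermé, Moisan and Richard (2015) simulate them with the turning-band method (TBM) of Matheron (1973), by adding $n$ independent FBM carried by lines through the origin.

The error of the TBM was first examined for stationary isotropic covariances (Mantoglou and Wilson, 1982; Gneiting, 1998). For non-Gaussian band processes, Emery and Lantuéjoul (2008) obtained a Berry–Esseen bound of order $n^{-1/2}$. For the AFBF, Biermé *et al.* (2015, Theorem 2.2 and Proposition 2.3) prove that finite-dimensional distributions converge, and they bound the Kolmogorov distance at one point by the error on the semi-variogram. Let $H$ be the lowest Hurst index. With nearly equispaced bands, their inequality (16) gives the orders $n^{-1-2H}$, $n^{-2}\log n$ and $n^{-2}$ for $H<1/2$, $H=1/2$ and $H>1/2$, respectively. (The comment following their proposition interchanges the first and last cases.)

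When the Hurst function is constant, approximating the semi-variogram amounts to embedding a plane of $L^{2H}$ into $\ell^n_{2H}$. This question has its own literature (Bourgain *et al.*, 1989; Matoušek, 1996; Li *et al.*, 2023). In particular, the recent theorem of Li (2026) gives the optimal order $n^{-1-2H}$ for constant $H\ge1/2$ and freely chosen orientations.

These results control one value or one increment at a time. An image of size $r\times r$ contains many strongly correlated values, and a statistical procedure using all of them may detect very small covariance errors. We therefore ask when the simulated image and the true one are close in total variation, so that no test can tell them apart. We are not aware of an earlier answer, even in the isotropic case. Our main result (Theorem 3.2) is that the transition takes place at

$$n_*(r)=r^{\frac{2+2H}{1+2H}}$$

bands, up to a factor $r^{o(1)}$. For instance, Lévy's Brownian field requires $r^{3/2+o(1)}$ bands.

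The upper bounds combine quadrature estimates with classical inequalities. The main contribution lies in the lower bounds, which hold for all orientations and weights. They do not follow from lower bounds on the semi-variogram error. First, a smooth error is barely detectable, so one must show that the error oscillates at the scale of a pixel. Second, the bands may be tuned to the grid. Indeed, $2r(r+1)$ suitable bands cancel the error on the grid entirely.

## 2. The turning-band method

### 2.1. Anisotropic fractional Brownian fields

Let $\mathbb T=\mathbb R/\pi\mathbb Z$ and $u=u(\theta)=(\cos\theta,\sin\theta)$. The topothesy function $c\ge0$ is a bounded Borel function on $\mathbb T$, not almost everywhere zero. The Hurst function $h$ is Borel with values in $[H,H']\subset(0,1)$, where $H$ is the essential infimum of $h$ on $\{c>0\}$. Requiring $h\ge H$ everywhere is a normalization, since replacing $h$ by $\max(h,H)$ does not change the field.

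The AFBF $X$ is the centered Gaussian field with covariance $v_X(x)+v_X(y)-v_X(x-y)$, where

$$v_X(x)=\frac12\int_{\mathbb R^2}|e^{ix\cdot\zeta}-1|^2f(\zeta)\,d\zeta,\qquad f(\zeta)=c(\arg\zeta)|\zeta|^{-2-2h(\arg\zeta)}.\tag{1}$$

For $z\in(0,1)$ and $\gamma(z)=\pi/(z\Gamma(2z)\sin\pi z)$, one has

$$\int_{\mathbb R}|e^{it\xi}-1|^2|\xi|^{-1-2z}d\xi=\gamma(z)|t|^{2z}.\tag{2}$$

Polar coordinates then give (Biermé *et al.*, 2015, Proposition 2.1)

$$v_X(x)=\int_{\mathbb T}|x\cdot u|^{2h}d\mu,\qquad d\mu=\tfrac12\gamma(h)c\,d\theta .$$

We call $H_1\ge H$ *admissible* if there is an arc of positive length on which $\inf c>0$ and $h\le H_1$. The functions $c,h$ are *piecewise Lipschitz* (or *piecewise $\mathcal C^k$*) if finitely many breakpoints cut $\mathbb T$ into open arcs, called pieces, on which they have this regularity up to the endpoints. In that case every $H_1>H$ is admissible, and so is $H_1=H$ when $h$ is constant.

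The letter $C$ denotes positive constants which may change from line to line. They may depend on $c$, $h$ and other fixed parameters, but never on $n$, $r$, the bands or the sampling points.

### 2.2. Turning-band fields

A *design* with $n$ bands consists of orientations $\Theta=(\theta_i)_{i\le n}$ and weights $\Lambda=(\lambda_i)_{i\le n}\in[0,\infty)^n$. Its simulation field is

$$X_{\Theta,\Lambda}(x)=\sum_{i=1}^n\sqrt{\lambda_i\gamma(h(\theta_i))c(\theta_i)}\;Y_i(x\cdot u(\theta_i)),$$

with independent standard FBM $Y_i$ of index $h(\theta_i)$. Put $\nu=\frac12\sum_i\lambda_i\gamma(h(\theta_i))c(\theta_i)\delta_{\theta_i}$ and $\tau=\nu-\mu$. The error on the semi-variogram is

$$E(x)=v_{\Theta,\Lambda}(x)-v_X(x)=\int_{\mathbb T}|x\cdot u|^{2h}d\tau.\tag{3}$$

Every finite positive measure carried by at most $n$ points of $\{c>0\}$ is the measure $\nu$ of a design with $n$ bands. We shall produce such measures with the Richter–Tchakaloff theorem (Bayer and Teichmann, 2006): *if $V$ is a finite-dimensional space of $\mu$-integrable functions, there is a positive measure carried by at most $\dim V$ points of $\{c>0\}$ which has the same integrals as $\mu$ on $V$.*

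### 2.3. Approximation error

Let $\varepsilon_\Theta$ be the largest length of an open arc which avoids $\Theta$ and lies in a piece where $c\not\equiv0$.

**Proposition 2.1.**

(i) *For every $n$, some design with $n$ bands satisfies $\sup_{|x|\le4}|E(x)|\le Cn^{-1-2H}$.*

(ii) *Assume that $c,h$ are piecewise $\mathcal C^k$ for an integer $k>1+2H$. For every $\Theta$, there are explicit weights such that $\sup_{|x|\le4}|E(x)|\le C\varepsilon_\Theta^{1+2H}$.*

The proof is in Appendix A, Section 1. Part (i) extends the planar rate of Li (2026), for bounded $c$, to all $H$ and to measurable Hurst functions. Part (ii) needs no lower bound on the spacing of the orientations. It applies in particular to the orientations with rational tangents used by Biermé *et al.* (2015).

For $r\ge1$, let $\mathcal S_r$ be the family of sets $S\subset\{|x|\le2\}$ which contain $0$ and whose points are at mutual distances at least $1/r$. Note that $|S|\le Cr^2$. We write $d_{\Theta,\Lambda}(S)$ for the total variation distance between the laws of $(X(x))_{x\in S}$ and $(X_{\Theta,\Lambda}(x))_{x\in S}$. Let $\Sigma$ and $\Sigma'$ be their respective covariance matrices on $S\setminus\{0\}$.

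The next lemma is of a classical type (Ingham, 1936; Narcowich and Ward, 1991). We use the test function found in Komornik and Loreti (2005).

**Lemma 2.2.** *If $H_1$ is admissible and $S\in\mathcal S_r$, the eigenvalues of $\Sigma$ are at least $C^{-1}r^{-2H_1}$.*

*Proof.* Take $\chi\ne0$ smooth, real, even and supported in $\{|x|<1/2\}$. Put $\psi=(A^2+\nabla^2)(\chi*\chi)$, where $\nabla^2$ is the Laplacian and $A$ is so large that $\psi(0)=A^2\|\chi\|_2^2-\|\nabla\chi\|_2^2>0$. Then $\psi$ vanishes for $|x|\ge1$, and $\hat\psi(\zeta)=(A^2-|\zeta|^2)\hat\chi(\zeta)^2\le C\mathbf 1_{|\zeta|\le A}$. Hence, for any $\zeta_0$ and real numbers $(a_x)_{x\in S}$,

$$(2\pi r)^2\psi(0)\sum a_x^2=\int\hat\psi\Big(\frac{\zeta-\zeta_0}r\Big)\Big|\sum a_xe^{ix\cdot\zeta}\Big|^2d\zeta\le C\int_{|\zeta-\zeta_0|\le Ar}\Big|\sum a_xe^{ix\cdot\zeta}\Big|^2d\zeta .$$

Choose $\zeta_0$ on the axis of the cone over the admissible arc, with $|\zeta_0|$ a large fixed multiple of $r$. Then $f\ge C^{-1}r^{-2-2H_1}$ on the last domain of integration. If $a_0=-\sum_{x\ne0}a_x$, Equation (1) shows that the right-hand side is at most $Cr^{2+2H_1}\mathrm{Var}\big(\sum a_xX(x)\big)$. □

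From now on, we assume that some $H_1$ is admissible. Let $\rho_j$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, and define the Frobenius norm

$$\Delta(S)=\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F=\Big(\sum_j(\rho_j-1)^2\Big)^{1/2}.$$

By Devroye *et al.* (2018, Theorem 1.1 and Proposition 2.2), see also Barsov and Ul'yanov (1987),

$$\tfrac1{100}\min(1,\Delta(S))\le d_{\Theta,\Lambda}(S)\le\tfrac32\min(1,\Delta(S)),\tag{4}$$

$$1-d_{\Theta,\Lambda}(S)\le\prod_j\Big(\frac{2\sqrt{\rho_j}}{1+\rho_j}\Big)^{1/2}.\tag{5}$$

Both remain true for singular $\Sigma'$, since then $d_{\Theta,\Lambda}(S)=1\le\Delta(S)$.

**Theorem 2.3.** *Let $H_1$ be admissible. For the design of Proposition 2.1 (i), all $r\ge1$ and all $S\in\mathcal S_r$,*

$$d_{\Theta,\Lambda}(S)\le C\,|S|\,r^{2H_1}\,n^{-1-2H}.$$

*For the design of Proposition 2.1 (ii), the same holds with $\varepsilon_\Theta$ in place of $1/n$.*

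*Proof.* The entries of $\Sigma'-\Sigma$ are $E(x)+E(y)-E(x-y)$. By Lemma 2.2, $\Delta(S)\le Cr^{2H_1}|S|\sup_{|x|\le4}|E(x)|$. We conclude with (4). □

This gives a rate for the convergence of finite-dimensional distributions, explicit in the number of points and their spacing. The next section shows that it is optimal.

## 3. Optimal number of bands

### 3.1. Irregular grids

For self-similar fields, which include the isotropic and elementary fields of Biermé *et al.* (2015), we obtain the exact order of the error at each resolution.

**Theorem 3.1.** *Assume that $h\equiv H$ and that $\inf c>0$ on some arc of positive length. For all $n\ge1$ and $r\ge1$,*

$$C^{-1}\min\Big(1,\frac{r^{2+2H}}{n^{1+2H}}\Big)\le\inf_{\Theta,\Lambda}\ \sup_{S\in\mathcal S_r}d_{\Theta,\Lambda}(S)\le C\min\Big(1,\frac{r^{2+2H}}{n^{1+2H}}\Big),$$

*where the infimum is over all designs with $n$ bands.*

The proof is in Appendix A, Section 3. The set $S$ which reveals the error is allowed to depend on the design.

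### 3.2. The regular grid

In practice the grid is fixed first and the design is chosen afterwards. For an integer $r$, let $\mathbb G_r=r^{-1}\mathbb Z^2\cap[0,1]^2$. Let $d^*(n,r)$ be the infimum of $d_{\Theta,\Lambda}(\mathbb G_r)$ over all designs with $n$ bands. It is non-increasing in $n$.

**Theorem 3.2.** *Assume that $c$ and $h$ are piecewise Lipschitz. Let $\alpha\in(0,1)$ and $n_*(r)=r^{(2+2H)/(1+2H)}$.*

(i) *As $r\to\infty$,*

$$d^*(n,r)\to0\ \text{ if }n\ge r^{\alpha}n_*(r),\qquad d^*(n,r)\to1\ \text{ if }n\le r^{-\alpha}n_*(r).$$

(ii) *If $h\equiv H$, then for $r$ large enough and all $n\le r^{2-\alpha}$,*

$$\frac1{100}\min\Big(1,\frac{r^{2+2H-\alpha}}{n^{1+2H}}\Big)\le d^*(n,r)\le C\min\Big(1,\frac{r^{2+2H}}{n^{1+2H}}\Big).$$

(iii) *If $n\ge2r(r+1)$, then $d^*(n,r)=0$.*

By (iii), the exponent $2$ in the range of (ii) cannot be increased. The lower bounds come from the following proposition, proved in Appendix A, Sections 4 and 5. We set $\iota=0$ if $h$ is constant and $\iota=1$ otherwise.

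**Proposition 3.3.** *Assume that $c,h$ are piecewise Lipschitz, and let $\alpha\in(0,1)$, $K\ge1$. For $r$ large enough and $r\le n\le r^{2-\alpha}$, every design with $n$ bands such that $K^{-1}\Sigma\preceq\Sigma'\preceq K\Sigma$ on $\mathbb G_r$ satisfies*

$$\Delta(\mathbb G_r)+\iota\ge r^{2+2H-\alpha}\,n^{-1-2H}.\tag{6}$$

*Proof of Theorem 3.2.* The upper bounds follow from Theorem 2.3, with $H_1=H+\alpha/2$ in (i) and $H_1=H$ in (ii). For (iii), apply the Richter–Tchakaloff theorem to the functions $|x\cdot u|^{2h}$, where $x$ runs through the non-zero differences of points of $\mathbb G_r$. Up to sign, there are $2r(r+1)$ such differences.

Suppose now that $d_{\Theta,\Lambda}(\mathbb G_r)\le1-\beta$ for a fixed $\beta>0$. Each factor in (5) is then at least $\beta$, so the $\rho_j$ lie in a compact subset of $(0,\infty)$ depending only on $\beta$. On that set, the $j$th factor is at most $\exp(-(\rho_j-1)^2/C)$. Hence there is $K=K(\beta)$ such that $K^{-1}\Sigma\preceq\Sigma'\preceq K\Sigma$ and $\Delta(\mathbb G_r)\le K$.

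In (i), we may assume by monotonicity that $\alpha<1/3$ and $n=\lfloor r^{-\alpha}n_*(r)\rfloor$, so that $r\le n\le r^{2-\alpha}$. Then (6) gives $K+1\ge r^{2H\alpha}$, which is false for large $r$. As $\beta$ is arbitrary, $d^*(n,r)\to1$.

In (ii), it suffices to consider designs with $d_{\Theta,\Lambda}(\mathbb G_r)\le1/2$. We apply (6) with $\max(n,r)$ bands, adding zero weights if necessary, and then (4). When $n<r$, this gives $\Delta(\mathbb G_r)\ge1$, which is enough. □

## 4. Conclusion

We have found the exponent of the number of bands needed for a turning-band image to be statistically indistinguishable from an AFBF. It depends only on the lowest Hurst index, and it decreases from $2$ to $4/3$ as $H$ goes from $0$ to $1$. For piecewise smooth parameters, nearly equispaced orientations with explicit weights attain this exponent, and no optimization of the design can lower it.

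The lower bounds concern deterministic designs with FBM band processes. We do not know whether the factor $r^{-\alpha}$ in the lower bound of Theorem 3.2 (ii) can be replaced by a constant, as it is in Theorem 3.1.

## Appendix A: detailed results and proofs

### 1. Proof of Proposition 2.1

For $0<|x|\le4$, let $\theta_x$ be the direction orthogonal to $x$, so that $|x\cdot u(\theta)|=|x||\sin(\theta-\theta_x)|$. Zero weights settle the cases where $n$ or $1/\varepsilon_\Theta$ is bounded.

(i) We match local moments, as in Matoušek (1996) and Li *et al.* (2023), but at all scales at once. Fix integers $A$ and $J$. For $0\le j\le J$, divide $[0,\pi)$ into $2^j$ dyadic arcs $I$ of length $\ell_j=\pi2^{-j}$. Let $V$ be spanned by the functions

$$\mathbf 1_I(\theta)\,\ell_j^{2h(\theta)}P(\theta,h(\theta)),$$

where $P$ is a polynomial of degree at most $p_j=A(J-j+1)$ in each variable. Then $\dim V\le\sum_j2^j(p_j+1)^2\le CA^22^J$. Take the measure $\nu$ given for $V$ by the Richter–Tchakaloff theorem. In particular, for each of these arcs,

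$$\int_I\ell_j^{2h}d(\mu+\nu)=2\int_I\ell_j^{2h}d\mu\le C\ell_j^{1+2H}.\tag{A1}$$

Given $x$, select the maximal arcs $I$ of level at most $J$ with $\mathrm{dist}(I,\theta_x)\ge|I|$. By maximality, $\mathrm{dist}(I,\theta_x)\le3|I|$, so a bounded number of arcs is selected at each level. The rest of $\mathbb T$ consists of at most four arcs of level $J$, on which $|x\cdot u|\le C\ell_J$. By (A1), they contribute at most $C\ell_J^{1+2H}$ to (3).

On a selected arc of level $j$, choose the representative of $\theta_x$ for which $\theta-\theta_x\in(0,\pi)$, and consider

$$(\theta,z)\mapsto\big(|x|\sin(\theta-\theta_x)/\ell_j\big)^{2z}.$$

For complex $\theta$ within $\ell_j/2$ of $I$, the base has positive real part and bounded modulus. The function is therefore holomorphic and uniformly bounded for such $\theta$ and for $z$ within $H/2$ of $[H,H']$. Its truncated Chebyshev expansion of degree $p_j$ approximates it on $I\times[H,H']$ within $Cq^{p_j}$, where $q<1$ depends only on $H,H'$. By the choice of $\nu$ and (A1), this arc contributes at most $Cq^{p_j}\ell_j^{1+2H}$.

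Fix $A$ with $q^A\le1/8$. Summing over $j$ gives $|E(x)|\le C\ell_J^{1+2H}$. It remains to take the largest $J$ with $CA^22^J\le n$.

(ii) Write $\varepsilon=\varepsilon_\Theta$. Divide each piece where $c\not\equiv0$ into cells of length between $A\varepsilon$ and $2A\varepsilon$. In each cell, select the three orientations nearest to its three Gauss–Legendre nodes. Give them the weights which integrate quadratic polynomials exactly over the cell, and give weight zero to all other orientations. After rescaling the cell to $[-1,1]$, the selected nodes are within $2/A$ of the Gauss nodes. By continuity, the weights are positive if $A$ is a large absolute constant.

The error $E(x)$ is the quadrature error for $g(\theta)=\frac12\gamma(h)c\,|x|^{2h}|\sin(\theta-\theta_x)|^{2h}$. Let $d=\mathrm{dist}(\theta,\theta_x)$. For $1\le j\le k$, the $j$th derivative of $h\log|\sin(\theta-\theta_x)|$ is $O(d^{-j})$, and $|x|^{2h}\big|\log|x|\big|^j$ is bounded. Hence $|g|\le Cd^{2H}$ and $|g^{(k)}|\le Cd^{2H-k}$.

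The cells within $A\varepsilon$ of $\theta_x$ thus contribute $O(\varepsilon^{1+2H})$. We may assume $k\le3$, so by Taylor's formula the other cells contribute at most $C\sum_{j\ge1}\varepsilon^{k+1}(j\varepsilon)^{2H-k}\le C\varepsilon^{1+2H}$. □

### 2. Finite differences of the error

Let $y_1,y_2$ be orthogonal vectors of length $\sigma\le1$, generating a lattice $\mathcal L$. Put $\partial_iF=F(\cdot+y_i)-F$ and $\partial^\beta=\partial_1^{\beta_1}\partial_2^{\beta_2}$.

**Lemma A.1.** *Let $|\beta|=|\beta'|=2$, and let $U,U'$ be finite subsets of two translates of $\mathcal L$. For complex numbers $a_x$,*

$$\mathbb E\Big|\sum_{x\in U}a_x\partial^\beta X(x)\Big|^2\le C\sigma^{2H}\sum_{x\in U}|a_x|^2.\tag{A2}$$

*If $S\in\mathcal S_r$ contains all the points used by $\partial^\beta$ on $U$ and by $\partial^{\beta'}$ on $U'$, then*

$$\sum_{x\in U,\,x'\in U'}\big|\partial^{\beta+\beta'}E(x-x'-\beta_1'y_1-\beta_2'y_2)\big|^2\le C\sigma^{4H}\Delta(S)^2.\tag{A3}$$

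*Proof.* The squared modulus of the Fourier multiplier of $\partial^\beta$ is at most $C\min(1,|\sigma\zeta|^4)$. With $\xi=\sigma\zeta$, the left-hand side of (A2) is therefore at most

$$C\sigma^{2H}\int\Big|\sum a_xe^{ix\cdot\xi/\sigma}\Big|^2(1+|\xi|)^{-2-2H}d\xi.$$

The first factor of the integrand is periodic, and the periodization of the second is bounded. Parseval's identity gives (A2).

Let $D,D'$ be the matrices of the two families of differences, acting on vectors indexed by $S\setminus\{0\}$. By (A2), $D\Sigma^{1/2}$ and $D'\Sigma^{1/2}$ have operator norm at most $C\sigma^H$. Hence $\|D(\Sigma'-\Sigma)D'^{\,T}\|_F\le C\sigma^{2H}\Delta(S)$. The terms $E(x)$ and $E(x')$ of the covariance cancel in this matrix, so that its entries are, up to sign, the differences in (A3). □

Take $S=\mathbb G_r$ with $r\ge8$, the coordinate steps of length $1/r$, and $U=U'=r^{-1}\{0,\dots,r-2\}^2$. Each point $(a,b)/r$ with integers $|a|,|b|\le r/2$ occurs at least $(r/2-3)^2$ times in (A3). Writing $|\nabla^4F|=\sum_{|\beta|=4}|\partial^\beta F|$, we get from the Cauchy–Schwarz inequality

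$$\sum_{|a|,|b|\le r/2}|\nabla^4E|(a/r,b/r)\le Cr^{-2H}\Delta(\mathbb G_r).\tag{A4}$$

We shall also use the centered difference

$$\delta_y^4F(x)=F(x+2y)-4F(x+y)+6F(x)-4F(x-y)+F(x-2y).$$

### 3. Proof of Theorem 3.1

The upper bound is contained in Theorem 2.3. For the lower bound, fix a design and put $\Delta_*=\sup_{S\in\mathcal S_r}\Delta(S)$, which we may assume finite. We have $E(x)=|x|^{2H}g(\arg x)$, where $g(\theta)=\sum_mg_me^{2im\theta}$ in $L^2$. The classical formula for the Fourier coefficients of $|\cos|^{2H}$ gives

$$g_m=\frac{2^{-2H}\,\Gamma(2H+1)}{\Gamma(H+1+m)\Gamma(H+1-m)}\,\hat\tau(m),\qquad\hat\tau(m)=\int e^{-2im\theta}d\tau .$$

By the reflection and Stirling formulas,

$$|\hat\tau(m)|\le C(1+|m|)^{1+2H}|g_m|.\tag{A5}$$

*Step 1: high angular frequencies.* We show that, for all $M\ge1$,

$$\sum_{|m|\ge M}|g_m|^2\le C\Delta_*^2\min(M,r)^{-4-4H}.\tag{A6}$$

The sets $S=\{0,x\}$ with $|x|=1$ give $|g|\le C\Delta_*$, hence $\sum_m|g_m|^2\le C\Delta_*^2$. This proves (A6) when $\min(M,r)$ is bounded.

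Let $1/r\le\sigma\le1/100$, $\sigma\le|y|\le2\sigma$ and $\mathcal A=\{1\le|x|\le2\}$. Let $\mathcal L_0$ be the set of points of norm at most $1/4$ in the square lattice generated by $y_1=y$. For $w\in\mathcal A$, take $U=w/2+\mathcal L_0$, $U'=-w/2+\mathcal L_0$ and $\beta=\beta'=(2,0)$. The points used by these differences, together with $0$, form a set in $\mathcal S_r$. By (A3),

$$\sum_{k,l\in\mathcal L_0}|\delta_y^4E(w+k-l)|^2\le C\sigma^{4H}\Delta_*^2.$$

We integrate over $w\in\mathcal A$. Each $x\in\mathcal A$ belongs to a closed disc of radius $1/16$ contained in $\mathcal A$, and each lattice vector of norm at most $1/8$ has at least $C^{-1}\sigma^{-2}$ representations as $k-l$. So $x-k+l\in\mathcal A$ for at least $C^{-1}\sigma^{-4}$ pairs $(k,l)$, and

$$\|\delta^4_yE\|_{L^2(\mathcal A)}\le C\Delta_*\sigma^{2+2H}.$$

Now average over $y$, letting $y/\sigma$ follow a fixed smooth radial probability density supported in $\mathcal A$. We obtain

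$$\|6E-\phi_\sigma*E\|_{L^2(\mathcal A)}\le C\Delta_*\sigma^{2+2H},$$

where $\phi_\sigma$ is radial, is supported in $\{|y|\le4\sigma\}$, and satisfies $\|\nabla\phi_\sigma\|_1\le C/\sigma$.

Let $E^>$ be the part of $E$ with angular frequencies $|m|\ge A/\sigma$. Convolution with $\phi_\sigma$ commutes with rotations, so the last inequality also holds for $E^>$. Moreover, using the homogeneity of $E^>$,

$$\|\phi_\sigma*E^>\|_{L^2(\mathcal A)}\le\frac\sigma{2A}\Big\|\frac{\partial}{\partial\theta}(\phi_\sigma*E^>)\Big\|_{L^2(\mathcal A)}\le\frac CA\|E^>\|_{L^2(\mathcal A)}.$$

For a large fixed $A$, it follows that $\|E^>\|_{L^2(\mathcal A)}\le C\Delta_*\sigma^{2+2H}$. The choice $\sigma=\max(A/M,1/r)$ proves (A6) in the remaining case.

*Step 2: discreteness of $\nu$.* As in Bourgain *et al.* (1989), we keep the diagonal terms of a positive kernel. Fejér's kernel gives

$$\sum_{|m|<N}|\hat\nu(m)|^2\ge N\,\nu(\mathbb T)^2/n.$$

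If $\nu(\mathbb T)\le\mu(\mathbb T)/2$, then $|\hat\tau(0)|\ge\mu(\mathbb T)/2$. Otherwise, the right-hand side exceeds $(1+\|\hat\mu\|_{\ell^2})^2$ when $N$ is a large fixed multiple of $n$. In both cases $\sum_{|m|<N}|\hat\tau(m)|^2\ge C^{-1}$.

On the other hand, summing (A5) and (A6) over dyadic blocks gives

$$\sum_{|m|<N}|\hat\tau(m)|^2\le C\Delta_*^2\big(1+N^{2+4H}r^{-4-4H}\big).$$

Thus $\Delta_*\ge C^{-1}\min(1,r^{2+2H}n^{-1-2H})$, and (4) ends the proof. □

### 4. Homogeneous functions on the lattice

Inequality (A4) compares only neighboring lattice points. To see the gaps between bands, we need to compare distant points whose directions are very close. The next lemma does this by using homogeneity under integer dilations.

Fix $\eta\in(0,1/300]$ and put

$$L=r^\eta,\qquad\ell=L^9/r,\qquad R=\lfloor r/2000\rfloor.$$

For $|t_0|\le1$, let $I^*=[t_0-3\ell,t_0+3\ell]$ and

$$\mathcal R=\{(a,b)\in\mathbb Z^2:\ R/10\le a\le r/10,\ |b-at_0|\le L^{10}\}.$$

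Pairs $(a,b)$ need not be coprime, and differences on $\mathbb Z^2$ have unit step.

**Lemma A.2.** *Let $z\in(0,1)$, and let $G:\mathbb R\to\mathbb R$ satisfy $|G|\le B$ on $[-2,2]$. For $a\ge1$, put $\Phi(a,b)=(a/r)^{2z}G(b/a)$, and let $\mathcal E=\sum_{\mathcal R}|\nabla^4\Phi|$. For $r\ge r_0(\eta)$, there is a polynomial $P$ of degree at most $3$ such that*

$$\sum_{R\le a\le2R,\ b/a\in I^*}|G-P|(b/a)\le CL^{46}\mathcal E+CBr^{-9},$$

*where $C$ depends only on $\eta$.*

*Proof. Step 1: interpolation.* Let $\widetilde\Phi(x)=\sum_{j\in\mathbb Z^2}\Phi(j)\varphi(x-j)$ be obtained by cubic Lagrange interpolation on the four nearest integers in each variable. The function $\varphi$ is Lipschitz and supported in $[-2,2]^2$. The scheme is interpolating and reproduces polynomials of degree at most $3$. For $t\in I^*$ and real $a$, put

$$F_t(a)=(a/r)^{-2z}\widetilde\Phi(a,at).$$

For real $a\in[R/8,r/12]$, let $Q_a\subset\mathcal R$ be the set of lattice points in the square of center $(a,at_0)$ and half-side $L^9$. Put $\omega(a)=L^{27}\sum_{Q_a}|\nabla^4\Phi|$. Over this range of $a$,

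$$\int\omega(a)\,da+\sum_{a\in\mathbb Z}\omega(a)\le CL^{36}\mathcal E.\tag{A7}$$

Let $p_a$ be the polynomial of total degree at most $3$ which has the same differences of order at most $3$ as $\Phi$ at the lower left corner of $Q_a$. Summing differences four times along lattice paths gives $|\Phi-p_a|\le C\omega(a)$ on $Q_a$. Since $|at-at_0|\le L^9/4$, it follows that

$$\widetilde\Phi(a',a't)=p_a(a',a't)+O(\omega(a)),\qquad a'\in[a,a+1],\ t\in I^*.\tag{A8}$$

*Step 2: dilations.* Let $1\le k\le2L$ be an integer and $x=(a,at)$. By homogeneity,

$$k^{2z}\widetilde\Phi(x/k)=\sum_j\Phi(kj)\,\varphi(x/k-j).$$

The points $kj$ contributing to this sum lie in $Q_a$, and the scheme reproduces $p_a(k\,\cdot)$. So the sum equals $p_a(x)+O(\omega(a))$. With (A8), we get $|F_t(a/k)-F_t(a)|\le C\omega(a)$.

Fix $t$, and let $\Psi(y)=F_t(Re^y)$ for $y\in[-2,5]$. Note that $Re^y\in[R/8,r/12]$. For $k+1\le2L$, compare both $F_t(a)$ and $F_t(a(k+1)/k)$ with $F_t(a/k)$. By (A7),

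$$\int_{-2}^4\big|\Psi(y+\log(1+1/k))-\Psi(y)\big|\,dy\le CL^{36}\mathcal E/r.\tag{A9}$$

*Step 3: arbitrary shifts.* Let $M=\lceil L\rceil$ and $J=\lceil12/\eta\rceil$. For $1\le j\le J$, the absolute value of the $j$th forward difference of $\log$ at $M$ is

$$\xi_j=\int_{[0,1]^j}\frac{(j-1)!\,dv}{(M+v_1+\dots+v_j)^j}\in[C^{-1}M^{-j},CM^{-j}].$$

It is a signed sum of $2^{j-1}$ numbers $\log(1+1/k)$ with $M\le k<M+J$. By successive divisions, every $y_0\in[0,1]$ can be written as $\sum_{j\le J}m_j\xi_j$ plus a remainder in $[0,\xi_J)$, with integers $0\le m_j\le CM$.

Thus $y_0$ is within $Cr^{-12}$ of a signed sum of at most $CL$ of the shifts in (A9). If the terms are added one block $\xi_j$ at a time, all partial sums stay in $[-1,2]$, because $2^J/M\le1$ for large $r$. Since $\Psi$ is Lipschitz with constant $CBr$, the triangle inequality gives

$$\int_0^1|\Psi(y+y_0)-\Psi(y)|\,dy\le CL^{37}\mathcal E/r+CBr^{-11}.$$

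Put $g_t=\int_0^1\Psi$, so that $|g_t|\le CB$. Integrating over $y_0$ and returning to the variable $a$, we get

$$\int_R^{2R+1}|F_t(a)-g_t|\,da\le CL^{37}\mathcal E+CBr^{-10}.$$

*Step 4: return to the lattice.* By (A8) and Taylor's formula, the function $a'\mapsto(a'/r)^{2z}(F_t(a')-g_t)$ on $[a,a+1]$ is within $C\omega(a)+CBr^{-11}$ of a polynomial of degree at most $10$. The $L^1$ and $L^\infty$ norms of such polynomials on a unit interval are equivalent. Summing over integers $a$ and using (A7), we obtain

$$\sum_{a=R}^{2R}|F_t(a)-g_t|\le CL^{37}\mathcal E+CBr^{-10}.\tag{A10}$$

Let $t_1,\dots,t_4$ be equispaced in $I^*$, endpoints included. Let $P$ be the polynomial of degree at most $3$ with $P(t_i)=g_{t_i}$. By (A8), $t\mapsto F_t(a)$ is within $C\omega(a)$ of a polynomial of degree at most $3$ on $I^*$. Therefore

$$\sup_{t\in I^*}|F_t(a)-P(t)|\le C\omega(a)+C\sum_{i=1}^4|F_{t_i}(a)-g_{t_i}|.$$

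For each integer $a\in[R,2R]$, at most $L^9$ integers $b$ satisfy $b/a\in I^*$, and for these $F_{b/a}(a)=G(b/a)$. The lemma follows from (A7) and (A10). □

### 5. Proof of Proposition 3.3

We keep the notation of Section 4 of this appendix, with $\eta=\alpha/300$, and write $\Delta=\Delta(\mathbb G_r)$. Constants may depend on $K$ and $\alpha$, and $r$ is large.

*Step 1: intervals carrying the mass of $\nu$.* We have $1\le|\cos\theta|^{2h}+|\sin\theta|^{2h}\le2$. Comparing the variances of the two fields at $(1,0)$ and $(0,1)$, and then at $(1/r,0)$ and $(0,1/r)$, gives

$$\nu(\mathbb T)\le C,\qquad\int r^{-2h}d\nu\ge C^{-1}\int r^{-2h}d\mu\ge C^{-1}L^{-1}r^{-2H}.$$

The last inequality holds because $\mu\{h\le H+\eta/2\}>0$. The set $\{h>H+\eta\}$ contributes at most $CL^{-2}r^{-2H}$ to the first integral. Hence $\nu\{h\le H+\eta\}\ge C^{-1}L^{-1}$.

Next, let $\zeta_0=ru(\theta_0)$, and choose a coordinate $j$ with $|u_j(\theta_0)|\ge1/\sqrt2$. Apply (A2) to $\partial_j^2$, with $a_x=e^{-ix\cdot\zeta_0}$ and $U=r^{-1}\{0,\dots,r-2\}^2$. Since $\Sigma'\preceq K\Sigma$, Equation (2) yields

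$$\int_{\mathbb T}\int_{\mathbb R}\Big|\sum_{x\in U}e^{ix\cdot(\xi u-\zeta_0)}\Big|^2\,|e^{i\xi u_j/r}-1|^4\,|\xi|^{-1-2h}\,d\xi\,d\nu\le Cr^{2-2H}.$$

When $|\xi-r|\le1/4$ and $|\theta-\theta_0|\le1/(2r)$, all phases in the sum are at most $3\sqrt2/4<\pi/2$ in absolute value. The integrand is then at least $C^{-1}r^{3-2h}$. Consequently, for every arc $W$ of length $|W|\ge1/r$,

$$\nu\big(W\cap\{h\le H+2\eta\}\big)\le CL^4|W|.\tag{A11}$$

From now on, we parametrize directions by the slope $s=-\cot\theta\in\mathbb R\cup\{\infty\}$, keeping the names of functions and measures. For finite $s$, one has $|x\cdot u|=|x_2-sx_1|/\sqrt{1+s^2}$. As $d\theta\le ds$, (A11) also holds for intervals of slopes.

Let $\mathcal H$ be the set of $s\in[-1,1]$ with $h(s)\le H+\eta$ which are at distance at least $2L^{-6}$ from the breakpoints. By (A11), the last condition removes mass at most $CL^{-2}$. Exchanging the two coordinates preserves $\mathbb G_r$ and replaces $s$ by $1/s$. So we may assume that $\nu(\mathcal H)\ge C^{-1}L^{-1}$.

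Cover $[-1,1]$ by consecutive disjoint intervals $I$ of length $\ell$. Call $I$ *heavy* if $\nu(I\cap\mathcal H)\ge L^{-2}\ell$. The other intervals carry at most $3L^{-2}$ of the mass of $\mathcal H$. By (A11),

$$\sum_{I\text{ heavy}}|I|\ge C^{-1}L^{-5}.\tag{A12}$$

All sums over $I$ below are over heavy intervals. In each of them, choose $t_0\in I\cap\mathcal H$ and put $z=h(t_0)\le H+\eta$. Within distance $2L^{-6}$ of $t_0$, the function $h$ is Lipschitz and at most $H+2\eta$. Using (A11) for $d\le L^{-6}$ and the total mass for larger $d$, we get

$$(\mu+\nu)([t-d,t+d])\le CL^6d\qquad(t\in\bar I,\ d\ge1/r).\tag{A13}$$

Likewise, $|h(s)-z|\le CL^6\min(1,|s-t_0|)$ for all $s$.

Let $\mu_z,\nu_z,\tau_z$ be the restrictions of $\mu,\nu,\tau$ to $\mathbb R$, multiplied by $(1+s^2)^{-z}$. Define

$$G_I(t)=\int|(1,t)\cdot u|^{2z}d\tau=\int_{\mathbb R}|t-s|^{2z}d\tau_z(s)+\nu(\{\infty\}).$$

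This function is bounded by $C$ on $[-2,2]$. Let $\Phi_I,\mathcal R_I,\mathcal E_I,P_I$ be the corresponding objects of Lemma A.2. We shall bound from both sides the quantity

$$Z=\sum_I\ \sum_{R\le a\le2R,\ b/a\in I^*}|G_I-P_I|(b/a).$$

*Step 2: upper bound for $Z$.* For $x=(a,b)/r$, we have

$$\Phi_I(a,b)-E(x)=\int\psi_s(x\cdot u)\,d\tau(s),\qquad\psi_s(y)=|y|^{2z}-|y|^{2h(s)}.$$

This vanishes if $h$ is constant. In general, put $D=\min(1,|s-t_0|)$. The mean value theorem in the exponent gives

$$|\psi_s^{(j)}(y)|\le CL^6D\,|y|^{2H-j}\log(e/|y|),\qquad0<|y|\le1,\ j\in\{0,4\}.$$

Let $d_0=L^{11}/r$. For $x$ within $4/r$ of $r^{-1}\mathcal R_I$, we have $x_1\ge C^{-1}$, $|x|\le1$ and $|x_2/x_1-t_0|\le CL^{10}/r$. We split the integral in two parts and use (A13) in each.

- If $D\le d_0$, then $|x\cdot u|\le Cd_0$. By the bound with $j=0$, these directions contribute at most $CL^{12}d_0^{2+2H}\log r$ to any fourth difference.
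- If $D>d_0$, then $|x\cdot u|\ge D/C$. By the bound with $j=4$ and a dyadic decomposition, they contribute at most
$$Cr^{-4}L^6\log r\int_{D>d_0}D^{2H-3}d(\mu+\nu)\le CL^{12}r^{-4}d_0^{2H-2}\log r.$$

Hence $|\nabla^4\Phi_I|(a,b)\le|\nabla^4E|(x)+C\iota L^{57}r^{-2-2H}$ on $\mathcal R_I$. Each lattice point belongs to at most $CL$ of the sets $\mathcal R_I$, so (A4) gives $\sum_I\mathcal E_I\le CL^{58}(\Delta+\iota)r^{-2H}$. There are at most $r$ heavy intervals, and Lemma A.2 yields

$$Z\le CL^{104}(\Delta+\iota)r^{-2H}+Cr^{-8}.\tag{A14}$$

*Step 3: detecting the gaps between bands.* We use a truncated Marchaud derivative of order $1+2z$, a standard tool for inverting potentials (Samko *et al.*, 1993). Let $k=\delta_1^4|\cdot|^{2z}$. This function is even and satisfies $|k(s)|\le C(1+|s|)^{2z-4}$. By (2),

$$\hat k(\xi)=-64\pi\,\gamma(z)^{-1}\sin^4(\xi/2)\,|\xi|^{-1-2z}.$$

In particular $\int k=0$. So $\kappa(s)=\int_0^1k(sv)\,dv=s^{-1}\int_0^sk$ also satisfies $|\kappa(s)|\le C(1+|s|)^{2z-4}$. By Fubini's theorem, $\hat\kappa(\xi)=\int_{|\xi|}^\infty\hat k(w)\,dw/w$. Hence $\bar\kappa=\int\kappa$ is negative, and $|\bar\kappa|\ge C^{-1}$ uniformly in $z\in[H,H']$.

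Put $\kappa_d=d^{-1}\kappa(\cdot/d)$ and $d_1=L^{-31}/n<1/r$. Since $\kappa_d(s)=\int_d^\infty k(s/\sigma)\sigma^{-2}d\sigma$, we have

$$T_I(t):=\int_{d_1}^{1/r}\delta_\sigma^4G_I(t)\,\frac{d\sigma}{\sigma^{2+2z}}=(\kappa_{d_1}-\kappa_{1/r})*(\nu_z-\mu_z)(t).\tag{A15}$$

The main term is $\kappa_{1/r}*\nu_z$. By (A13), it is bounded by $CL^6$ on $I$. Moreover,

$$\int_I\kappa_{1/r}(t-s)\,dt=\bar\kappa\,\mathbf 1_I(s)+O\big((1+r\,\mathrm{dist}(s,\partial I))^{2z-3}\big).$$

As $2z-3\le2H'-3<-1$, (A13) shows that the $\nu_z$-integral of the remainder is $O(L^6/r)=O(L^{-3}\ell)$. Since $\nu_z(I)\ge L^{-2}\ell/2$, we obtain

$$\int_I|\kappa_{1/r}*\nu_z|\ge C^{-1}L^{-2}\ell.\tag{A16}$$

The density $m$ of $\mu_z$ satisfies $|m(s)-m(t)|\le CL^6|s-t|$ for $t\in I$ and $s\in\mathbb R$. Since $\int|s\kappa(s)|\,ds\le C$, we get on $I$

$$|(\kappa_{d_1}-\kappa_{1/r})*\mu_z|\le CL^6/r\le L^{-3}.$$

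For the last term, let $\mathsf M(t)=\sup_{d>0}d^{-1}(\mu+\nu)([t-d,t+d])$. The Hardy–Littlewood inequality gives $|\{\mathsf M>\lambda\}|\le C/\lambda$. A dyadic decomposition gives

$$\int_{|s-t|\ge d}|s-t|^{2z-4}d(\mu+\nu)\le C\mathsf M(t)d^{2z-3},\qquad|\delta_\sigma^4G_I(t)|\le C\mathsf M(t)\sigma^{1+2z}.\tag{A17}$$

Let $\mathcal B_1$ be the set of $t$ which satisfy $\mathsf M(t)>L^{14}$ or lie within $L^{-14}/n$ of an atom of $\nu$. Because $\nu$ has at most $n$ atoms, $|\mathcal B_1|\le CL^{-14}$. For $t\notin\mathcal B_1$, (A17) gives

$$|\kappa_{d_1}*\nu_z(t)|\le CL^{14}(d_1nL^{14})^{3-2z}\le CL^{-3}.$$

Together with (A15) and (A16), these bounds give $\int_{I\setminus\mathcal B_1}|T_I|\ge C^{-1}L^{-2}\ell-CL^6|I\cap\mathcal B_1|$. By (A12),

$$\sum_I\int_{I\setminus\mathcal B_1}|T_I|\ge C^{-1}L^{-7}.\tag{A18}$$

*Step 4: lower bound for $Z$.* Let $\mathcal B_2$ be the set of $t\in[-2,2]$ such that $\mathsf M(t)>L^{23}$, or $\mathrm{dist}(qt,\mathbb Z)<L^{-23}/q$ for some integer $1\le q\le r$. Then $|\mathcal B_2|\le CL^{-23}\log r$. Let $I'=[t_0-2\ell,t_0+2\ell]$.

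In (A15), we may replace $G_I$ by $G_I-P_I$, since $\delta_\sigma^4P_I=0$. For $t\in I\setminus\mathcal B_1$, we bound the fourth difference term by term if none of the five points $t+j\sigma$, $|j|\le2$, lies in $\mathcal B_2$. Otherwise we use (A17). This gives

$$\int_{I\setminus\mathcal B_1}|T_I|\le Cd_1^{-1-2z}\int_{I'\setminus\mathcal B_2}|G_I-P_I|+CL^{14}|I'\cap\mathcal B_2|\log r.\tag{A19}$$

It remains to compare the integral on the right with a sum over fractions. Let $d_2=L^{-31}d_1$ and $t\in I'\setminus\mathcal B_2$. For $1\le i\le4$, put $W_i=[t+(2i-1)d_2,\,t+2id_2]\subset I^*$. We claim that

$$\#\{(a,b):\ R\le a\le2R,\ b/a\in W_i\}\ge C^{-1}L^{-23}r^2d_2.\tag{A20}$$

For $R\le a\le17R/16$, the condition $b/a\in W_i$ holds as soon as $b-at\in[(2i-\frac12)Rd_2,\,2iRd_2]$. This interval has length $w=Rd_2/2\le1$. Let $Q=\lceil4L^{23}/w\rceil$. Since $n\le r^{2-\alpha}$, we have $Q\le CL^{85}n/r\le R/32$.

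By Dirichlet's theorem, there are coprime $p,q$ with $1\le q\le Q$ and $|qt-p|\le1/Q$. As $t\notin\mathcal B_2$, we have $q\ge QL^{-23}\ge4/w$. When $a$ runs through $q$ consecutive integers, the points $-at$ modulo $1$ come within $1/q$ of every point of some translate of $q^{-1}\mathbb Z/\mathbb Z$. One of them therefore falls in any given interval of length $w$. The range $[R,17R/16]$ contains at least $R/(32Q)$ disjoint blocks of $q$ consecutive integers, which proves (A20).

On $[t,t+8d_2]$, the function $G_I$ is within $CL^{23}d_2^{1+2z}$ of a polynomial of degree at most $3$. Indeed, the mass within $16d_2$ of $t$ contributes at most $C\mathsf M(t)d_2^{1+2z}$ to $G_I$. By (A17), the contribution of the remaining mass has a fourth derivative bounded by $C\mathsf M(t)d_2^{2z-3}$. Lagrange's formula then gives, for any points $t_i\in W_i$,

$$|G_I-P_I|(t)\le C\sum_{i=1}^4|G_I-P_I|(t_i)+CL^{23}d_2^{1+2z}.$$

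Average each $t_i$ over the fractions counted in (A20), and integrate over $t$. A given fraction is used only for $t$ in an interval of length $8d_2$, so

$$\int_{I'\setminus\mathcal B_2}|G_I-P_I|\le CL^{23}r^{-2}\sum_{R\le a\le2R,\ b/a\in I^*}|G_I-P_I|(b/a)+CL^{23}d_2^{1+2z}\ell.$$

We insert this in (A19) and sum over $I$. The intervals $I'$ have bounded overlap. Also $(d_2/d_1)^{1+2z}\le L^{-31}$ and $d_1^{-1-2z}\le L^{93}n^{1+2H+2\eta}\le L^{97}n^{1+2H}$. With (A18), we obtain

$$C^{-1}L^{-7}\le CL^{120}n^{1+2H}r^{-2}Z+CL^{-8}+CL^{-9}\log^2r.$$

Thus $Z\ge C^{-1}L^{-127}r^2n^{-1-2H}$ for large $r$. This is at least $C^{-1}L^{-127}r^{-4}$, so the last term of (A14) is negligible, and

$$\Delta+\iota\ge C^{-1}L^{-231}\,r^{2+2H}\,n^{-1-2H}.$$

Since $L^{300}=r^\alpha$, Inequality (6) follows for $r$ large enough. □
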